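# A Cascade of Sample Sizes in Ordinal Optimization of Nonnegative Heavy-tailed Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how a budget of $n$ replications should be divided among systems with nonnegative heavy-tailed scores when the smallest sample mean is selected. Here a single extreme observation can cause false selection only if it comes from the best system, and first-order large deviations estimates do not determine the sample sizes of the others. We find, up to a factor $1+o(1)$, the static allocation that exactly minimizes the probability of false selection. We assume distinct means, smooth tails, and that every system can score below the best mean. For Pareto-type tails with common index $\alpha\in(1,2)$, the $j$-th best system receives order $n^{\alpha^{1-j}}$ replications. A different cascade appears for $2\le\alpha<3$. For $\alpha\ge3$ the runner-up receives order $\sqrt n$ and the remaining systems order $\log n$. If the best system has a Weibull tail with shape $\beta<1$ and the runner-up has finite positive variance, the runner-up receives order $n^{(1+\beta)/2}$. The optimal error probability is then asymptotically the same as with known inferior means if and only if $\beta<1/3$.

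## 1 INTRODUCTION

Consider $d\ge2$ independently simulated systems. Replications of system $j$ are i.i.d. copies of a score $X_j$ with finite mean $\mu_j$, and $\bar X_j(k)$ is the average of $k$ of them. We assume throughout that $\mu_1<\mu_2<\dots<\mu_d$, and we write $\Delta=\mu_2-\mu_1$. System $j$ is run $n_j$ times and the smallest average wins, so the probability of false selection is

$$PFS=P\Big(\bar X_1(n_1)>\min_{j\ge2}\bar X_j(n_j)\Big).$$

We call an allocation *optimal* if it minimizes $PFS$ exactly over positive integers with sum $n$. Our results hold for every sequence of optimal allocations as $n\to\infty$.

For light-tailed scores, rate-optimal allocations give each system a positive fraction of the budget (Chen et al. 2000, Glynn and Juneja 2004). Shi, Peng and Tuffin (2024) refine these allocations by series expansions, and Li and Wan (2026) give a recent account. For heavy tails, Broadie, Han and Zeevi (2007) studied $\log PFS$ under proportional allocations.

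The closest work is that of Blanchet, Liu and Zwart (2008). They found the sharp asymptotics of $PFS$ when the right tail of the best system and the *left* tails of the others are regularly varying. If these tails are comparable, the optimum is again proportional. Otherwise the heaviest tails take almost the whole budget, and they give only a lower growth condition for the other sample sizes.

Heavy-tailed outputs such as delays, costs and claim sizes are usually nonnegative. They have no heavy left tail, so the relevant tails are not comparable, even if the systems differ only in scale. How many replications should the inferior systems then receive? Since their downward deviations are exponentially unlikely, one might guess that order $\log n$ is right when the tails are of Pareto type.

For the runner-up this guess is wrong. The table lists the orders that we obtain when all scores belong to the indicated family, have smooth tails in the sense of Section 3, and can fall below $\mu_1$. In every row $n_1\sim n$, and our theorems also give the constants.

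| Right tails | $n_2$ | $n_j,\ j\ge3$ |
|---|---|---|
| $\sim C_jx^{-\alpha}$, $1<\alpha<2$ | $n^{1/\alpha}$ | $n_{j-1}^{1/\alpha}$ |
| $\sim C_jx^{-2}$ | $(n\log n)^{1/2}$ | $n_{j-1}^{1/2}$ |
| $\sim C_jx^{-\alpha}$, $2<\alpha<3$ | $n^{1/2}$ | $n_{j-1}^{(3-\alpha)/2}$ |
| $\sim C_jx^{-\alpha}$, $\alpha\ge3$ | $n^{1/2}$ | $\log n$ |
| lognormal | $(n\log n)^{1/2}$ | $(\log n)^2$ |
| Weibull, shape $\beta<1$ | $n^{(1+\beta)/2}$ | $n^\beta$ |

The mechanism is easiest to see for power tails. False selection typically occurs because one large observation carries $\bar X_1$ past $\bar X_2$. The chance of this is asymptotically convex in $\bar X_2$. Noise in a runner-up with finite variance therefore raises $PFS$ by a relative amount of order $1/n_2$. Each replication taken from system 1 raises it by a relative amount of order $1/n$. Balancing the two gives $\sqrt n$.

The ordinary noise of system 3 matters only when systems 1 and 2 have *both* jumped, and so on down the ranking. The cascade is thus governed by simultaneous deviations of several systems, which are the events that a first-order analysis discards.

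As in the papers of Glynn and Juneja and of Blanchet, Liu and Zwart, our allocations are static benchmarks that depend on the unknown distributions. We also keep their selection rule. Robust estimators lead to a different problem (Glynn and Juneja 2018; Kagrecha, Nair and Jagannathan 2022). For power tails, the cascade affects $PFS$ only beyond first order, and its small exponents may require very large budgets to be seen. For Weibull shapes above $1/3$, the cost of estimating the runner-up is an unbounded factor.

Section 2 recalls the first-order theory, and Section 3 proves two estimates for sample means. Section 4 treats regularly varying tails. It also locates the optimum in a two-sided setting of Blanchet, Liu and Zwart, when the best system has the heaviest relevant tail and the inferior left-tail indices exceed 2. Section 5 treats lognormal and Weibull-type tails, and Section 6 gives examples.

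## 2 FIRST-ORDER RESULTS ON ORDINAL OPTIMIZATION

For a random variable $X$ with finite mean $\mu$, write $G(x)=P(X>x)$. A subscript $j$ on any quantity refers to $X_j$. The letters $c,C$ denote positive constants that may change. We use the uniform convergence theorem, Potter's bounds and Karamata's theorem as in Bingham, Goldie and Teugels (1987).

If $G$ is regularly varying with index $-\alpha<-1$, then for each $a>0$,

$$P(\bar X(k)>\mu+y)\sim kG(ky)\quad\text{uniformly in }y\ge a. \tag{1}$$

See Cline and Hsing (2022) and Denisov, Dieker and Shneer (2008).

If $X\ge0$, let $I(x)=\sup_{t\ge0}(-tx-\log Ee^{-tX})$. This function is nonincreasing and is positive for $x<\mu$, and

$$P(\bar X(k)\le x)\le e^{-kI(x)}. \tag{2}$$

Wherever $P(X<x)>0$, the function $I$ is finite and continuous, and Cramér's theorem gives $k^{-1}\log P(\bar X(k)\le x)\to-I(x)$ (Dembo and Zeitouni 1998).

Let $G_j^-(x)=P(X_j<-x)$, and suppose that $G_1,G_2^-,\dots,G_d^-$ are regularly varying with indices below $-1$. Blanchet, Liu and Zwart (2008, Theorem 1, with the powers of the gaps as in its proof) show that if all $n_j\to\infty$, then

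$$PFS\sim n_1G_1(n_1\Delta)+\sum_{j\ge2}n_jG_j^-\big(n_j(\mu_j-\mu_1)\big). \tag{3}$$

For nonnegative scores with regularly varying $G_1$, (1) and (2) give $PFS\sim nG_1(n\Delta)$ whenever $n_1\sim n$ and all $n_j/\log n\to\infty$. To choose among these allocations we need estimates for differences of probabilities.

## 3 BASIC RESULTS FOR AVERAGES WITH SMOOTH TAILS

Let $Q=-\log G$, and let $h=Q'$ be the hazard rate. We say that $X$ has a *smooth tail of type* $(\alpha,\beta)$ if $G$ is positive and $C^2$ for large $x$, and

$$xh(x)\to\alpha\in(1,\infty],\qquad xh'(x)/h(x)\to\beta-1,\qquad 0\le\beta<1.$$

If $\alpha<\infty$, then $\beta=0$ and $G$ is regularly varying with index $-\alpha$. This covers the Pareto, Burr, Fréchet and Student laws with finite mean. The lognormal law has type $(\infty,0)$, and the Weibull law with shape $\beta<1$ has type $(\infty,\beta)$. We set $1/\infty=0$.

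In all cases $h$ and $Q$ are regularly varying with indices $\beta-1$ and $\beta$, and $h(x)$ and $Q(x)/x$ eventually decrease. Moreover,

$$xh(x)/Q(x)\to\beta,\qquad Q(x)/\log x\to\alpha,\qquad G''\sim(1+1/\alpha)h^2G.$$

We will use a comparison familiar from risk aversion (Pratt 1964). Suppose that $f'>0$ and $0\le t_-\le f''/f'\le t_+$ on an interval containing $0$. Integrating twice gives, on that interval,

$$\frac{e^{t_-y}-1}{t_-}\le\frac{f(y)-f(0)}{f'(0)}\le\frac{e^{t_+y}-1}{t_+}, \tag{4}$$

where the left side is $y$ if $t_-=0$.

The first lemma shows that the big jump passes its smoothness on to the average. Its truncation argument is classical (Nagaev 1979). Related expansions appear in Rozovskii (1993) and Borovkov and Borovkov (2008). We need only ratios, which allows one proof for all types.

**Lemma 1** *Let $X$ have finite mean $\mu$ and a smooth tail of type $(\alpha,\beta)$. If $\alpha=\infty$, assume $X\ge0$. Put $u_m(x)=P(\bar X(m)>x)$, and fix $\mu<a<b$ and $K\ge2$. For large $m$ there is a $C^2$ function $\tilde u_m$ such that $\tilde u_m$ and $u_m-\tilde u_m$ are tail functions of nonnegative measures, and $u_m(a)-\tilde u_m(a)=O(m^{-K}u_m(b))$. Uniformly in $x\in[a,b]$, with $y=x-\mu$,*

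$$-\tilde u_m'(x)\sim mh(my)\,u_m(x),\qquad \tilde u_m''(x)\sim(1+1/\alpha)\,(mh(my))^2\,u_m(x), \tag{5}$$

$$u_m(x)-u_{m+1}(x)\sim(1-1/\alpha)\,y\,h(my)\,u_m(x). \tag{6}$$

*If $\alpha<\infty$, then $\tilde u_m$ can be chosen independently of $b$, and $\sup|\tilde u_m'|=O(mG(m))$. If $\alpha=\infty$, then $-\log u_m(x)\sim Q(my)$.*

*Proof.* Shifting preserves the type, so take $\mu=0$. Let $S_l$ and $M_l$ be the sum and the maximum of $l$ copies of $X$.

*Truncation.* Let $A,\delta>0$ satisfy $A\delta^{1-\beta}<1-1/\alpha$, and let $0<t\le AQ(m)/m$. Since $Q(x)/x$ eventually decreases, there are $c<1-1/\alpha$ and $x_0$ such that $tx\le cQ(x)$ on $[x_0,\delta m]$ for large $m$. Also $E[Xe^{cQ(X)};X>x_0]<\infty$. As $0\le(e^{tx}-1-tx)/t\le|x|e^{tx^+}$, dominated convergence gives

$$E[e^{tX}-1-tX;\ X\le\delta m]=o(t). \tag{7}$$

Chernoff's bound with $t=AQ(m)/m$ now yields, for $l\le m$ and $y>0$,

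$$P(S_l>my,\ M_l\le\delta m)\le e^{-(Ay-o(1))Q(m)}. \tag{8}$$

If $\alpha=\infty$, take $\delta=y$, let $A\uparrow y^{\beta-1}$, and add $P(M_l>my)\le mG(my)$. This gives

$$P(S_l>my)\le e^{-(y^\beta-o(1))Q(m)}. \tag{9}$$

In the other direction, $u_m(y)\ge c\,mG(my)$ on $[a,b]$. For $\alpha<\infty$ this follows from (1). For $\alpha=\infty$, use the central limit theorem in

$$u_m(y)\ge mG(my)\,P(S_{m-1}\ge0,\ M_{m-1}\le my).$$

Together with (9), this proves the last assertion of the lemma.

*Smoothing.* Choose $A$ large and then $\delta<a/2$ small, so that (8) at $y=a$ is $O(m^{-K}u_m(b))$. For $\alpha<\infty$ the choice need not depend on $b$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $0$ below $\delta/2$ and to $1$ above $\delta$. Split the law $F$ of $X$ into $F_1(dx)=\chi(x/m)F(dx)$ and $F_0=F-F_1$. Then

$$F^{*m}=F_0^{*m}+F_1*R,\qquad R=\sum_{l=0}^{m-1}F_0^{*l}*F^{*(m-1-l)}\le mF^{*(m-1)}.$$

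Let $H(z)=F_1((z,\infty))$ and $\tilde u_m(y)=\int H(my-s)R(ds)$. The remainder $u_m-\tilde u_m$ is controlled by (8). The function $H$ is $C^2$, equals $G$ above $\delta m$, and satisfies

$$|H^{(i)}(z)|\le Ch(m)^i\,G(z\vee(\delta m/2)),\qquad i=0,1,2.$$

This gives the bound on $\sup|\tilde u_m'|$.

Fix $\varepsilon\in(0,a/2)$. We claim that, uniformly in $y\in[a,b]$,

$$E\big[G\big((my-S_{m-1})\vee(\delta m/2)\big);\ |S_{m-1}|>\varepsilon m\big]=o(G(my)).$$

If $\alpha<\infty$, or on the event $S_{m-1}<-\varepsilon m$, the integrand is $O(G(my))$ and the law of large numbers applies. In the remaining case, divide the range of $S_{m-1}/m$ into finitely many short intervals and the half-line $(b,\infty)$. By (9), the contribution is at most

$$\exp\Big(-Q(m)\Big[\inf_{r\ge\varepsilon}\big\{r^\beta+((y-r)\vee(\delta/2))^\beta\big\}-o(1)\Big]\Big).$$

By strict subadditivity of $r^\beta$, the infimum exceeds $y^\beta$ by a constant independent of $y$. This proves the claim. Consequently,

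$$m^{-i}\tilde u_m^{(i)}(y)=\int_{|s|\le\varepsilon m}G^{(i)}(my-s)R(ds)+o\big(h(m)^iu_m(y)\big).$$

In this integral, $G^{(i)}/G$ is within a factor $1+O(\varepsilon)+o(1)$ of its value at $my$. Comparing with $i=0$ and letting $\varepsilon\downarrow0$ proves (5).

*One more replication.* With $Y=X-y$, we have $u_{m+1}(y)=Eu_m(y-Y/m)$. Apply (5) on $[a/2,b+1]$, and fix a small $\eta>0$. By (4), with $t=Ch(m)$, on the event $|X|\le\eta m$ we have

$$0\le\tilde u_m(y-Y/m)-\tilde u_m(y)-\frac{|\tilde u_m'(y)|}{m}Y\le\frac{|\tilde u_m'(y)|}{m}\cdot\frac{e^{tY}-1-tY}{t}.$$

For small $\eta$, the proof of (7) applies to this $t$ with $Y$ in place of $X$, uniformly in $y$. Also $P(|X|>\eta m)=o(1/m)$ and $1/m=O(h(m))$. Hence the event $|X|\le\eta m$ contributes

$$u_m(y)\big(1-yh(my)+o(h(m))\big)$$

to $u_{m+1}(y)$. The event $X<-\eta m$ contributes $o(u_m(y)/m)$. Let $p$ be the contribution of $X>\eta m$.

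If $\alpha<\infty$, bounded convergence and (1) give

$$p=EG\big(((m+1)y-S_m)\vee\eta m\big)\sim G(my)\sim\alpha^{-1}yh(my)u_m(y).$$

If $\alpha=\infty$, let $N$ count the summands of $S_{m+1}$ that exceed $\eta m$. By symmetry, for each positive integer $r$,

$$p=\frac{E[N;\ S_{m+1}>(m+1)y]}{m+1}\le\frac{r\,u_{m+1}(y)}{m+1}+\big((m+1)G(\eta m)\big)^{r+1}.$$

For large fixed $r$ the last term is $O(m^{-2}u_m(b))$, and in this case $1/m=o(h(m))$. In both cases (6) follows. ∎

The second lemma measures the cost of replacing a mean by its estimate. For $\alpha<\infty$, put

$$\kappa=\min(\alpha,2),\qquad v(k)=E[(X-\mu)^2;\ |X-\mu|\le k].$$

If the negative part of $X$ has a finite second moment, then $v$ is regularly varying with index $2-\kappa$, and $k^2G(k)/v(k)\to(2-\kappa)/\alpha$.

**Lemma 2** *Let $X$ have a smooth tail with $\alpha<\infty$, and let its negative part have a finite second moment. Let $k=k(n)\to\infty$. Let $g_n$ be uniformly bounded measurable functions on $\mathbb R$ that converge to $g$ almost everywhere on $(\mu,\infty)$ and in $C^1$ on a neighborhood of $\mu$. Then*

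$$\int g_n(x)\big[\mathbf 1\{x\le\mu\}-P(\bar X(k)\ge x)\big]dx=(c(g)+o(1))\frac{v(k)}k,$$

*where*

$$c(g)=\begin{cases}-g'(\mu)/2,&\alpha\ge2,\\[4pt] \dfrac{2-\alpha}{\alpha}\displaystyle\int_\mu^\infty\frac{g(\mu)-g(x)}{(x-\mu)^\alpha}\,dx,&\alpha<2.\end{cases}$$

*Proof.* Take $\mu=0$. The bracket integrates to zero, so we may replace $g_n$ by $g_n-g_n(0)$. Fix a small $\varepsilon>0$. By (1) and Potter's bounds, the range $x>\varepsilon$ contributes

$$kG(k)\Big(\int_\varepsilon^\infty(g(0)-g(x))x^{-\alpha}dx+o(1)\Big).$$

The range $x<-\varepsilon$ contributes $o(1/k)$. To see this, cap the summands at a constant for which their mean exceeds $-\varepsilon/2$. The capped summands have finite variance, so the squares of their standardized sums are uniformly integrable.

The range $|x|\le\varepsilon$ contributes

$$\tfrac12(-g'(0)+r)\,E\min(\bar X(k)^2,\varepsilon^2),\qquad |r|\le\sup_{|x|\le\varepsilon}|g_n'(x)-g'(0)|.$$

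Let $T$ be the average after summands of absolute value above $\delta k$ are replaced by zero. Karamata's theorem gives $(ET)^2=o(v(k)/k)$, and

$$ET^2\sim\delta^{2-\kappa}\frac{v(k)}k,\qquad P(T\ne\bar X(k))\le\Big(\frac{2-\kappa}{\alpha}\delta^{-\alpha}+o(1)\Big)\frac{v(k)}k.$$

If $\alpha<2$, the choice $\delta=\varepsilon$ gives $E\min(\bar X(k)^2,\varepsilon^2)\le C\varepsilon^{2-\alpha}v(k)/k$ for large $k$.

If $\alpha\ge2$, use $ET^4\le C(\delta^2+o(1))v(k)/k$ and $T^2-T^4/\varepsilon^2\le\min(T^2,\varepsilon^2)\le T^2$. Letting $\delta\downarrow0$ gives $E\min(\bar X(k)^2,\varepsilon^2)\sim v(k)/k$.

In both cases, letting $\varepsilon\downarrow0$ completes the proof. ∎

## 4 ANALYSIS OF THE OPTIMAL ALLOCATION

In this section each $X_j$ has a smooth tail with $1<\alpha_j<\infty$. Set $\mu_0=-\infty$ and $\mu_{d+1}=\infty$. For $j\ge2$, let $c_j>0$ be the constant $c(\varphi_j)$ of Lemma 2 for the variable $X_j$, where

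$$\varphi_j(x)=\frac{\alpha_1}{x-\mu_1}\prod_{l<j}(x-\mu_l)^{-\alpha_l}\,\mathbf 1\{x\le\mu_{j+1}\},\qquad x>\mu_{j-1}.$$

Let $\lambda=(\alpha_1-1)G_1(n\Delta)$. By (1) and (6), this is asymptotically the gain from one more replication of the best system.

Let $J$ be the first $j\ge2$ with $\alpha_j\ge3$, and let $J=d$ if there is none. Define exponents by $\rho_1=\alpha_1$, $\gamma_1=1$ and

$$\rho_j=\rho_{j-1}-(\alpha_{j-1}-1)\gamma_{j-1},\qquad\gamma_j=\rho_j/\kappa_j,\qquad 2\le j\le J.$$

Thus $\rho_2=1$, and $\rho_{j+1}=\gamma_j\min(1,3-\alpha_j)$ for $2\le j<J$. In particular, $1>\gamma_2>\dots>\gamma_J>0$. Finally, let $k_1=n$, and choose integers $k_2,\dots,k_J$ successively so that

$$\frac{k_j^2}{v_j(k_j)}\sim\frac{(\kappa_j-1)c_j}{\lambda}\prod_{l<j}k_lG_l(k_l). \tag{10}$$

The right side is $n^{\rho_j+o(1)}$. The left side is regularly varying in $k_j$ with index $\kappa_j$. Hence (10) determines $k_j=n^{\gamma_j+o(1)}$ up to a factor $1+o(1)$.

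**Theorem 3** *Suppose that the scores are nonnegative, have smooth tails with $1<\alpha_j<\infty$, and satisfy $P(X_j<\mu_1)>0$. If $J<d$ and $\alpha_J=3$, assume also that $x^3G_J(x)$ is bounded. Then optimal allocations satisfy*

$$n_j\sim k_j\quad(j\le J),\qquad n_j\sim\max_{1\le i\le J}\frac{\rho_i}{I_j(\mu_i)}\,\log n\quad(j>J),$$

*and their probability of false selection satisfies*

$$\frac{PFS}{P(\bar X_1(n)>\mu_2)}-1\sim\frac{(\alpha_1-1)\kappa_2}{\kappa_2-1}\cdot\frac{k_2}{n}. \tag{11}$$

The effect of $n_{j+1}$ on $PFS$ is of smaller order than that of $n_j$, so it would be lost in the error term of a single expansion. We therefore compare allocations with the same $n_2,\dots,n_{j-1}$, for which the larger terms cancel.

*Proof.* Write $\bar X_l=\bar X_l(n_l)$ and $u_m(x)=P(\bar X_1(m)>x)$. Define

$$P_j=P\big(\bar X_1>\min(\bar X_2,\dots,\bar X_j,\mu_{j+1})\big),$$

$$w_j(dx)=P(\bar X_1\in dx)\prod_{2\le l<j}P(\bar X_l\ge x),\qquad B_j=\prod_{l<j}n_lG_l(n_l).$$

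Then $P_1=u_{n_1}(\mu_2)$ and $P_d=PFS$. Conditioning the complementary events on $\bar X_1$ gives

$$P_j-P_{j-1}=\int_{x\le\mu_{j+1}}\big[\mathbf 1\{x\le\mu_j\}-P(\bar X_j\ge x)\big]w_j(dx), \tag{12}$$

$$PFS-P_j=\int\Big[\mathbf 1\{x\le\mu_{j+1}\}-\prod_{l>j}P(\bar X_l\ge x)\Big]w_{j+1}(dx). \tag{13}$$

Call a sample size *polynomial* if it is eventually at least $n^c$ for some $c>0$.

*Step 1: three estimates.* Let $2\le j\le d$. Suppose that all sample sizes tend to infinity, that $n_1\sim n$, and that $n_2,\dots,n_{j-1}$ are polynomial.

First, regard $P_{j-1}$ as a function of $n_1$. If also $n_1'\sim n$, then

$$P_{j-1}(n_1)-P_{j-1}(n_1')=(1+o(1))\,\lambda\,(n_1'-n_1). \tag{14}$$

Indeed, $P_{j-1}(m)=Eu_m(V)$, where $V=\min(\bar X_2,\dots,\bar X_{j-1},\mu_j)$ tends to $\mu_2$ in probability. By (2), $V$ lies in $[\mu_1+\Delta/2,\mu_j]$ outside an event of probability smaller than every power of $1/n$. So (1) and (6) give $P_{j-1}(m)-P_{j-1}(m+1)\sim\lambda$ for $m\sim n$. Summing over $m$ proves (14).

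Second,

$$P_j-P_{j-1}\ge(1+o(1))\,c_jB_j\,v_j(n_j)/n_j, \tag{15}$$

with asymptotic equality if $n_j$ is polynomial. To prove this, fix $a\in(\mu_{j-1},\mu_j)$. The part of (12) over $x\le a$ lies between $0$ and $e^{-n_jI_j(a)}$.

For the other part, apply Lemma 1 with large $K$ to each system $l<j$, and call the resulting functions $\tilde u_{(l)}$. On $(a,\infty)$, the measure $w_j$ differs in total variation by an arbitrarily high power of $1/n$ from the measure with density

$$-\tilde u_{(1)}'(x)\prod_{2\le l<j}\tilde u_{(l)}(x).$$

Divide this density by $B_j$ and multiply it by $\mathbf 1\{a<x\le\mu_{j+1}\}$. By (1) and Lemma 1, the result is uniformly bounded. It converges to $\varphi_j$ pointwise on $(a,\infty)$ and in $C^1$ near $\mu_j$. Lemma 2 now gives (15).

Third, for $j<d$,

$$PFS-P_j\ge-o(B_{j+1}),\qquad\text{where } B_{j+1}=O\big(B_jv_j(n_j)/n_j\big). \tag{16}$$

If $n_{j+1},\dots,n_d$ are polynomial, then also $PFS-P_j\le o(B_{j+1})$. To see this, split (13) into three ranges.

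- By (1), the range $|x-\mu_{j+1}|\le\varepsilon$ has mass at most $(C\varepsilon+o(1))B_{j+1}$.
- The range $x>\mu_{j+1}+\varepsilon$ has mass $O(B_{j+1})$, and the integrand tends to zero uniformly there.
- For $x<\mu_{j+1}-\varepsilon$, the integrand lies between $0$ and $\sum_{l>j}e^{-n_lI_l(\mu_{j+1}-\varepsilon)}$.

Both assertions follow as $\varepsilon\downarrow0$.

*Step 2: the best system.* From now on $(n_1,\dots,n_d)$ is optimal. Giving $\lceil\sqrt n\rceil$ replications to each inferior system shows that $PFS\le(1+o(1))u_n(\mu_2)\to0$.

For $j\ge2$, choose $x<\mu_1$ with $P(X_j<x)>0$. Then $PFS\ge P(X_j<x)^{n_j}\inf_mu_m(x)$. The infimum is positive, so $n_j\to\infty$. By Markov's inequality, $PFS\ge u_{n_1}(2E|X_2|)/2$, so $n_1\to\infty$.

Hence $PFS\ge(1+o(1))u_{n_1}(\mu_2+\varepsilon)$ for every $\varepsilon>0$. Since $xG_1(x)$ is regularly varying with negative index, (1) forces $n_1\sim n$.

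*Step 3: the cascade.* Let $2\le j\le J$, and suppose that $n_l\sim k_l$ for $l<j$. By (10),

$$c_jB_jv_j(k_j)/k_j\sim\lambda k_j/(\kappa_j-1).$$

Form a competing allocation, marked by primes. Keep $n_2,\dots,n_{j-1}$, put $n_j'=k_j$ and $n_l'=\lceil\sqrt{k_j}\rceil$ for $l>j$, and give the rest to system 1. Then $n_1'\sim n$ and $n_1'-n_1\ge n_j-(1+o(1))k_j$.

Insert the estimates of Step 1 into $PFS\le PFS'$ and divide by $\lambda k_j$. With $t=n_j/k_j$, we obtain

$$(1+o(1))\Big[t+\frac1{\kappa_j-1}\cdot\frac{v_j(tk_j)}{t\,v_j(k_j)}\Big]\le\frac{\kappa_j}{\kappa_j-1}+o(1).$$

So $t$ is bounded. By Potter's bounds it is also bounded away from zero. Every limit point satisfies

$$t+\frac{t^{1-\kappa_j}}{\kappa_j-1}\le\frac{\kappa_j}{\kappa_j-1},$$

which holds only at $t=1$. By induction, $n_j\sim k_j$ for all $j\le J$.

For $j=2$, the same upper and lower bounds give $PFS-u_n(\mu_2)\sim\lambda k_2\kappa_2/(\kappa_2-1)$. This is (11).

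*Step 4: the logarithmic sample sizes.* Let $J<d$, and put $W(x)=w_{J+1}((x,\infty))$. By (10), $B_{J+1}=O(\lambda n_J^3G_J(n_J))=O(\lambda)$. Therefore

$$W(x)=O(\lambda)\quad(x>\mu_J),\qquad W(x)=\lambda n^{\rho_i+o(1)}\quad(\mu_{i-1}<x<\mu_i,\ 1\le i\le J). \tag{17}$$

For the second estimate, choose $x'\in(x,\mu_i)$ and note that

$$P(x<\bar X_1\le x')\prod_{2\le l\le J}P(\bar X_l\ge x')\le W(x)\le\prod_{l<i}P(\bar X_l>x).$$

For $i\ge2$, both sides have order $B_i$. For $i=1$, simply $W(x)\to1$.

Identity (13) gives, for $j>J$ and $x<\mu_{J+1}$,

$$PFS-P_J\ge P(\bar X_j\le x)W(x)-2W(\mu_{J+1}). \tag{18}$$

Let $\ell_j=\max_{i\le J}\rho_i/I_j(\mu_i)$ and fix $\eta>0$. Keep $n_2,\dots,n_J$, put $n_j'=\lceil(1+\eta)\ell_j\log n\rceil$ for $j>J$, and give the rest to system 1. Cut (13) at $\mu_1+\varepsilon,\dots,\mu_J+\varepsilon$. By (2) and (17), for small $\varepsilon$,

$$PFS'-P_J'\le\lambda\sum_{j>J}\sum_{i\le J}n^{\rho_i+o(1)}e^{-n_j'I_j(\mu_i+\varepsilon)}+O(\lambda)=O(\lambda).$$

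Optimality, (14) and (18) now give

$$(1+o(1))\sum_{l>J}(n_l-n_l')+P(\bar X_j\le x)\,W(x)/\lambda\le O(1).$$

Thus $\sum_{l>J}n_l\le(1+\eta+o(1))\sum_{l>J}\ell_l\log n$, and $P(\bar X_j\le x)W(x)/\lambda=O(\log n)$. In the latter bound, apply Cramér's theorem and (17), and let $x\uparrow\mu_i$ for each $i\le J$. This yields $\liminf n_j/\log n\ge\ell_j$. Since $\eta$ is arbitrary, $n_j\sim\ell_j\log n$ for all $j>J$. ∎

The recursion takes a simple form in the most common cases.

**Corollary 4** *Under the assumptions of Theorem 3, if $X_2$ has finite variance $\sigma_2^2$, then*

$$n_2\sim\frac{\sigma_2}{\Delta}\sqrt{\frac{\alpha_1(\alpha_1+1)}{2(\alpha_1-1)}\,n}.$$

*Whether or not that variance is finite, if $G_j(x)\sim C_jx^{-\alpha}$ for all $j$, then the sample sizes have the orders in the first four rows of the table.*

*Proof.* For the first claim, insert $c_2=\alpha_1(\alpha_1+1)\Delta^{-\alpha_1-2}/2$ into (10).

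For the second, (10) shows that $n_2^2/v_2(n_2)$ has order $n$. For $2\le j<J$, it shows that $n_{j+1}^2/v_{j+1}(n_{j+1})$ has order $n_j^{3-\alpha}/v_j(n_j)$. Here $v_j(k)$ has order $k^{2-\alpha}$, $\log k$ or $1$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. If $\alpha\ge3$, then $J=2$. ∎

We now return to the two-sided setting of (3). When system 1 has the heaviest relevant tail, Corollary 3 of Blanchet, Liu and Zwart (2008) asks that $n_j$ grow faster than $n^{\alpha_1/\alpha_j^-}$, where $\alpha_j^-$ is the left-tail index. The exact optimum can have this very order, or can exceed it by a power of $n$.

**Theorem 5** *Let the scores be real valued, with smooth right tails and $1<\alpha_j<\infty$. For $j\ge2$, suppose that $-X_j$ has a smooth tail of type $(\alpha_j^-,0)$, where $\max(\alpha_1,2)<\alpha_j^-<\infty$. Then optimal allocations satisfy $n_1\sim n$ and, for $j\ge2$,*

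$$(\alpha_j^--1)\,G_j^-\big(n_j(\mu_j-\mu_1)\big)+(\kappa_j-1)\,c_j\,\frac{v_j(n_j)}{n_j^2}\prod_{l<j}n_lG_l(n_l)\sim\lambda. \tag{19}$$

*These relations determine $n_2,\dots,n_d$ successively, up to factors $1+o(1)$. In particular, $\log n_2/\log n\to\max(\alpha_1/\alpha_2^-,\,1/\kappa_2)$.*

*Proof.* As in Step 2, all $n_j\to\infty$. Use (3) to compare with the allocation that gives $\lceil n^{1-\delta}\rceil$ replications to each inferior system, for small $\delta$. This shows that $n_1\sim n$ and $n_jG_j^-(n_j)=o(n\lambda)$ for $j\ge2$. In particular, all sample sizes are polynomial.

Fix $j\ge2$, and let $P^{(j)}$ be the probability of false selection with $\bar X_j$ replaced by $\mu_j$. Then

$$PFS-P^{(j)}=\int\big[\mathbf 1\{x\le\mu_j\}-P(\bar X_j\ge x)\big]\prod_{l\ne1,j}P(\bar X_l\ge x)\,P(\bar X_1\in dx).$$

Split at $a\in(\mu_{j-1},\mu_j)$. Below $a$, apply (1) to $-X_j$ and use the law of large numbers. Above $a$, repeat the proof of (15). The new factors, with $l>j$, converge almost everywhere to $\mathbf 1\{x\le\mu_l\}$. By Lemma 1 for $-X_l$, near $\mu_j$ they are within any power of $1/n$ of functions tending to $1$ in $C^1$. Hence, for any polynomial choice of $n_j$,

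$$PFS-P^{(j)}\sim n_jG_j^-\big(n_j(\mu_j-\mu_1)\big)+c_jB_jv_j(n_j)/n_j. \tag{20}$$

Next we show that (14) holds for $P^{(j)}$. Write $P^{(j)}(m)=Eu_m(V)$, where $V$ is the minimum of $\mu_j$ and the $\bar X_l$ with $l\ne1,j$. Let $x_0=\mu_1+\Delta/2$. The event $V\ge x_0$ contributes $(1+o(1))\lambda$ to $P^{(j)}(m)-P^{(j)}(m+1)$, as before.

The rest of $P^{(j)}(m)$ is $E\Psi(\bar X_1(m))$, where $\Psi(x)=P(V<x\wedge x_0)$. By Lemma 1, $\Psi$ is within any power of $1/n$ of a function with Lipschitz constant $O(\sum_{l\ne1,j}n_lG_l^-(n_l))=o(n\lambda)$. Since $E|\bar X_1(m+1)-\bar X_1(m)|=O(1/n)$, this part changes by $o(\lambda)$.

Now let $k$ solve (19) in place of $n_j$. It is polynomial, and it is $o(n)$ because $\alpha_j^->\alpha_1$ and $B_j=O(n\lambda)$. Compare the optimum with $n_j'=k$ and $n_1'=n_1+n_j-k$. Pass to a subsequence on which the first term of (19) at $k$, divided by $\lambda$, tends to some $p\in[0,1]$.

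As in Step 3, (14) and (20) show that $n_j/k$ stays in a compact subset of $(0,\infty)$. They also show that, at each limit point $t$, the function

$$t+p\,\frac{t^{1-\alpha_j^-}}{\alpha_j^--1}+(1-p)\,\frac{t^{1-\kappa_j}}{\kappa_j-1}$$

is no larger than at $1$. Its unique minimizer is $1$, so $n_j\sim k$. ∎

## 5 LOGNORMAL AND WEIBULL-TYPE SYSTEMS

If $\alpha_1=\infty$, a fixed shift in $\bar X_2$ changes the chance of a sufficiently large jump by an unbounded factor. The runner-up then needs more than order $\sqrt n$ replications.

**Theorem 6** *Suppose that the scores are nonnegative, that $X_1$ has a smooth tail of type $(\infty,\beta)$, and that $X_2$ has variance $\sigma_2^2\in(0,\infty)$. Put $h=h_1(n\Delta)$ and $q=Q_1(n\Delta)$. Then optimal allocations satisfy $n_1\sim n$, $n_j=o(n_2)$ for $j\ge3$, and*

$$n_2\sim\sigma_2\,n\sqrt{\frac{h}{2\Delta}},\qquad \log\frac{PFS}{P(\bar X_1(n)>\mu_2)}\sim\sigma_2\,n\sqrt{2\Delta h^3}. \tag{21}$$

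*If, in addition, $EX_2^3<\infty$ and $P(X_j<\mu_1)>0$ for all $j\ge3$, then*

$$n_j\sim q\sup_{\mu_1\le x\le\mu_2}\frac{1-z(x)}{I_j(x)},\qquad j\ge3, \tag{22}$$

*where $z(x)=((x-\mu_1)/\Delta)^\beta$ for $x>\mu_1$ and $z(x)=0$ for $x\le\mu_1$.*

*Proof.* We keep the notation of the proof of Theorem 3. Put

$$s=\sigma_2n\sqrt{h/(2\Delta)},\qquad\theta=nh,\qquad\tau=\Delta hs=\sigma_2^2\theta^2/(2s).$$

Then $\theta\to\infty$, $\theta=O(q)$, $\log n=o(q)$, $q=o(s)$ and $s=o(n)$. Also $1/s=o(\tau)$ and $\tau=o(\theta)$. By (6), for $m\sim n$,

$$\log\big(u_m(\mu_2)/u_n(\mu_2)\big)=(1+o(1))\,\tau\,(n-m)/s. \tag{23}$$

*Step 1: comparison with exponentials.* For $m\sim n$, let $U(y)=u_m(\mu_2-y)/u_m(\mu_2)$. Let $Z_k=\mu_2-\bar X_2(k)$, so that $Z_k\le\mu_2$.

Fix $\eta\in(0,1)$ and set $\theta_\pm=(1\pm\eta)\theta$. By (4) and (5), there is $\theta_0\sim\theta$ such that, for sufficiently small $\varepsilon>0$ and $|y|\le\varepsilon$,

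$$U_-(y)-O(n^{-2})\le U(y)\le U_+(y)+O(n^{-2}),\qquad U_\pm(y)=1+\frac{\theta_0}{\theta_\pm}\big(e^{\theta_\pm y}-1\big).$$

Let $k$ have order $s$. Then $\theta/k\to0$, and a second-order expansion of the Laplace transform of $X_2$ gives

$$\log Ee^{\theta_\pm Z_k}\sim(1\pm\eta)^2\,\tau s/k. \tag{24}$$

Since $\theta_-<\theta_0<\theta_+$ and these exponential moments are at least $1$, we have $EU_+(Z_k)\le Ee^{\theta_+Z_k}$ and $EU_-(Z_k)\ge Ee^{\theta_-Z_k}$.

*Step 2: upper bound.* Give $k=\lceil s\rceil$ replications to system 2, $\lceil\sqrt{qs}\rceil$ to each later system, and the remaining $m$ to system 1. Take $\mu_2+\varepsilon<\mu_3$. As $U_+\ge0$, and $U\le1$ on the negative half-line, this allocation satisfies

$$\frac{PFS}{u_m(\mu_2)}\le EU_+(Z_k)+O(n^{-2})+P(Z_k<-\varepsilon)+\frac{P(Z_k>\varepsilon)+\sum_{j\ge3}P(\bar X_j<\mu_2+\varepsilon)}{u_m(\mu_2)}.$$

All terms after the first are $O(1/s)$, by Chebyshev's inequality, (2) and $-\log u_m(\mu_2)\sim q$. Use (23) and (24), and let $\eta\downarrow0$. It follows that optimal allocations satisfy

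$$\log\big(PFS/u_n(\mu_2)\big)\le(2+o(1))\tau. \tag{25}$$

*Step 3: lower bound.* Consider an optimal allocation. For each $\varepsilon'\in(0,1)$, Markov's inequality gives

$$PFS\ge\frac{\varepsilon'}{\mu_2+\varepsilon'}\,u_{n_1}(\mu_2+\varepsilon').$$

So $n_1\to\infty$. If $n_1\le(1-\delta)n$ along a subsequence, then (5) and (6) give

$$\log\big(u_{n_1}(\mu_2+\varepsilon')/u_n(\mu_2)\big)\ge(c\delta-C\varepsilon')\theta-o(1),$$

with $c,C$ independent of $\varepsilon'$. For small $\varepsilon'$ this contradicts (25). Hence $n_1\sim n$, and we take $m=n_1$ in Step 1.

Let $\hat U$ equal $U_-$ up to $\varepsilon/2$ and follow its tangent line afterwards. Then $\hat U$ is convex. For large $n$, we have $\hat U\le U+O(n^{-2})$ on $(-\infty,\mu_2]$, for the following reasons.

- Below $-\varepsilon$, the function $\hat U$ is negative.
- On $[-\varepsilon,\varepsilon]$, it is at most $U_-$.
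- On $[\varepsilon,\mu_2]$, it is $O(\theta e^{\theta_-\varepsilon/2})$ and hence at most $U_-(\varepsilon)$, while $U$ is nondecreasing.

Consequently,

$$PFS/u_{n_1}(\mu_2)\ge EU(Z_{n_2})\ge E\hat U(Z_{n_2})-O(n^{-2}).$$

Jensen's inequality gives $E\hat U(Z_{n_2})\ge1$. So (23) and (25) imply $n-n_1=O(s)$.

Now let $k=\max(n_2,\lceil s/4\rceil)$, which has order $s$. Since $E[Z_{n_2}\mid Z_k]=Z_k$, Jensen's inequality and (2) give

$$E\hat U(Z_{n_2})\ge E\hat U(Z_k)\ge EU_-(Z_k)-U_-(\mu_2)P(Z_k>\varepsilon/2)=EU_-(Z_k)-O(1/s).$$

Using (23) and (24), and letting $\eta\downarrow0$, we find

$$\log\big(PFS/u_n(\mu_2)\big)\ge(1+o(1))\,\tau\Big(\frac{n-n_1}{s}+\frac sk\Big).$$

Comparison with (25) first shows that $k=n_2$ for large $n$. It then gives

$$\frac{n_2}s+\frac s{n_2}+\sum_{j\ge3}\frac{n_j}s\le2+o(1).$$

Thus $n_2\sim s$ and $n_j=o(s)$ for $j\ge3$, and (21) follows.

*Step 4: the remaining systems.* Assume the additional hypotheses, and let $\ell_j$ be the supremum in (22). Keep the optimal $n_2$, and let $m\sim n$. By the central limit theorem,

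$$P_2(m)=Eu_m(\bar X_2\wedge\mu_3)\ge c\,u_m(\mu_2).$$

A finite third moment implies $P(\bar X_2>\mu_2+\varepsilon)=O(n_2^{-2})$, by the Fuk–Nagaev inequality (Nagaev 1979). This bound is $o(h)$. Together with (2), it shows that the event $|\bar X_2-\mu_2|>\varepsilon$ contributes $o(h)P_2(m)$ to $P_2(m)$. Hence (6) gives

$$\log P_2(m)-\log P_2(m+1)\sim\Delta h. \tag{26}$$

Let $W(x)=w_3((x,\infty))$. For $x>\mu_2$, we have $W(x)\le u_m(x)P(\bar X_2>x)=o(h)P_2$. For $x<\mu_2$ with $x\ne\mu_1$, the law of large numbers and Lemma 1 give $W(x)\sim u_m(x)=e^{-(z(x)+o(1))q}$.

Inequality (18) holds with $J=2$. It gives

$$PFS\ge(1-o(h))P_2,\qquad P(\bar X_j\le x)W(x)\le PFS=e^{-(1+o(1))q}.$$

The second bound forces $n_j\to\infty$, and Cramér's theorem then gives $\liminf n_j/q\ge\ell_j$. The endpoint $x=\mu_1$ of the supremum is reached by letting $x\uparrow\mu_1$.

Conversely, take $n_j'=\lceil(1+\eta)\ell_jq\rceil$ for $j\ge3$ and adjust $n_1$. With $\mu_2+\varepsilon<\mu_3$, we have

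$$z(x)+(1+\eta)\ell_jI_j(x)\ge1+c\quad\text{on }[\mu_1,\mu_2+\varepsilon].$$

In (13) with $j=2$, cut $(-\infty,\mu_2+\varepsilon]$ at finitely many closely spaced points, the first of them just above $\mu_1$. By (2) and the continuity of each $I_j$, every piece contributes at most $e^{-(1+c/2)q}=o(h)P_2'$. The range above $\mu_2+\varepsilon$ has mass $o(h)P_2'$. Thus $PFS'\le(1+o(h))P_2'$.

Optimality and (26) now give $\sum_{j\ge3}(n_j-n_j')\le o(1)$. Letting $\eta\downarrow0$ proves (22). ∎

## 6 EXAMPLES

**Example 7** Let $d=2$, let $P(X_2>x)=(1+x)^{-3/2}$ for $x\ge0$, and let $X_1$ have the law of $X_2/2$. Then $\mu_1=1$, $\mu_2=2$, $v_2(k)\sim3\sqrt k$ and

$$c_2=\frac13\cdot\frac32\int_0^\infty\big(1-(1+y)^{-5/2}\big)y^{-3/2}\,dy=\frac83.$$

Theorem 3 gives

$$n_2\sim4n^{2/3},\qquad \frac{PFS}{P(\bar X_1(n)>2)}-1\sim6n^{-1/3}.$$

If we add further multiples of $X_2$ with larger, distinct means, they receive orders $n^{4/9},n^{8/27},\dots$ in the order of their means.

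**Example 8** Let the scores be nonnegative, with $0<\sigma_2^2<\infty$. If $\log X_1$ is normal with variance $\varsigma^2$, Theorem 6 gives

$$n_2\sim\frac{\sigma_2}{\varsigma\Delta}\sqrt{\frac{n\log n}2}.$$

If instead $G_1(x)=e^{-x^\beta}$ with $0<\beta<1$, it gives

$$n_2\sim\sigma_2\sqrt{\beta/2}\;\Delta^{\beta/2-1}\,n^{(1+\beta)/2},\qquad \log\frac{PFS}{P(\bar X_1(n)>\mu_2)}\sim\sigma_2\sqrt{2\beta^3}\;\Delta^{3\beta/2-1}\,n^{(3\beta-1)/2}.$$

As $\beta$ runs from $0$ to $1$, the exponent of $n_2$ runs from the value $1/2$ of Corollary 4 to the value $1$ of the light-tailed theory.

The denominator $P(\bar X_1(n)>\mu_2)$ is the error probability when the inferior means are known and the whole budget goes to system 1. The optimal $PFS$ is asymptotic to it exactly when $\beta<1/3$. The ratio tends to a constant larger than one at $\beta=1/3$, and to infinity for $\beta>1/3$. This threshold differs from the familiar value $1/2$, at which Weibull tails become sensitive to central limit fluctuations (Asmussen, Klüppelberg and Sigman 1999). It is lower here because every replication spent on reducing the runner-up's fluctuations is taken from the best system.
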